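\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\lpa}{\textsc{Max-LPA}}

\title{Label Propagation Can Need Quadratically Many Rounds on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\lpa\ is a distributed algorithm for community detection. Vertices start with
distinct random labels and repeatedly adopt the most frequent label around them,
breaking ties toward the larger label. Kothapalli, Pemmaraju and Sardeshmukh
proved that it converges in $O(\log n)$ rounds on a path and conjectured
polylogarithmic convergence on all bounded-degree graphs. We show that the correct
bound is $\Theta(n^2)$. In our main result, we construct connected $n$-vertex graphs
of bounded degree on which \lpa\ needs $\Omega(n^2)$ rounds for \emph{every}
assignment of distinct labels. This matches the upper bound given by the classical
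potential function. The main tool is a simulation theorem, which makes \lpa\ carry
out a prescribed computation whatever its initial labels are. The same theorem shows
that predicting the output of \lpa\ on bounded-degree graphs is P-complete.
\end{abstract}

\section{Introduction}

A community detection algorithm divides a network into groups of vertices that are
well connected internally. Label propagation algorithms (LPA), proposed by Raghavan,
Albert and Kumara~\cite{RAK}, are among the most widely used. Every vertex starts with
a label of its own and repeatedly adopts the label that it sees most often. When the
process settles, vertices with equal labels form a community. One round takes linear
time and needs only local communication, so the efficiency of the method is governed
by the number of rounds. In experiments this number is very small~\cite{RAK,Leung}.

Kothapalli, Pemmaraju and Sardeshmukh~\cite{KPS} began the rigorous study of this
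question with a synchronous variant called \lpa. They proved that on a path it
converges in $O(\log n)$ rounds with high probability. The reason is that random
labels create many small stable communities, which cut the path into short pieces.
They expected the same mechanism to give polylogarithmic convergence on every graph of
bounded degree, and this is the first of the two problems that they left open.

There are two reasons to expect fast convergence. First, slow examples for majority
processes usually start from a carefully chosen configuration, whereas in \lpa\ no two
vertices initially agree and the order of the labels is random. Second, majority
processes have an energy, which counts agreements along edges and never decreases. On
a bounded-degree graph it can increase only $O(n)$ times. With two labels this gives
convergence in $O(n)$ rounds from any configuration.

We show that neither reason helps. A bounded-degree graph can load a prescribed
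configuration by itself. Moreover, a larger label can overwrite a smaller one along a
long wire purely by winning ties, with no change in energy. Our graphs sort $\Theta(n)$
of their own labels and send them down one wire in increasing order, each waiting for
the previous one to arrive. This takes $\Theta(n^2)$ rounds.

\subsection{Preliminaries}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $N[v]$ be the
closed neighborhood of $v$. We write $\ell_t(v)$ for the label of $v$ at \emph{time} $t$,
that is, after $t$ rounds. The initial labels $\ell_0(v)$ are distinct real numbers.
In round $t+1$, a label $\beta$ gets
\[
 \nu_t(v,\beta)=|\{u\in N[v] : \ell_t(u)=\beta\}|
\]
\emph{votes} at $v$. \lpa\ sets $\ell_{t+1}(v)$ to the largest of the labels with the most
votes, for all $v$ simultaneously. Note that $v$ casts one vote for its own label, and
that $\ell_1(v)$ is the largest initial label in $N[v]$.

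The process eventually has period 1 or 2~\cite{PS}. Its \emph{convergence time} is the
least $T$ with $\ell_{T+2}=\ell_T$, which is the time at which it enters its final cycle.
In~\cite{KPS} the initial labels are independent and uniform in $[0,1]$. Our results
hold for all distinct initial labels, and so they hold with probability 1 in that model.

\subsection{Results}

\begin{itemize}
\item We first record (Section~\ref{sec:upper}) that \lpa\ converges within $2n|E|+3n^2$
rounds on every graph. This is $O(n^2)$ when the degrees are bounded.

\item We define weighted networks called \emph{voting machines}, which start from a
prescribed state. We prove (Section~\ref{sec:sim}) that every voting machine is
simulated, step for step, by \lpa\ on a bounded-degree graph of proportional size,
from any distinct initial labels.

\item In our main result (Section~\ref{sec:slow}), we prove that there are constants
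$\Delta$ and $c>0$ with the following property. For every large $n$, some connected
$n$-vertex graph of maximum degree at most $\Delta$ has convergence time at least $cn^2$
for every assignment of distinct labels. This disproves the conjecture of~\cite{KPS}
and determines the worst-case convergence time up to a constant factor.

\item We prove (Section~\ref{sec:hard}) that it is P-complete to decide whether \lpa\ puts
two given vertices of a bounded-degree graph in the same community. So unless
$\mathrm{NC}=\mathrm{P}$, no other parallel algorithm with polynomially many processors can
compute its output in polylogarithmic time.
\end{itemize}

The constant $\Delta$ is very large, and we have not tried to reduce it.

\subsection{Related Work}

Later rigorous work on \lpa\ concerns random graphs. Knierim et al.~\cite{Knierim}
disproved the other conjecture of~\cite{KPS}, by showing that on sparse
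Erd\H{o}s--R\'enyi graphs the algorithm converges with many communities. Kiwi et
al.~\cite{Kiwi} proved that a close variant reaches consensus on $G(n,p)$ in five rounds
when $n^{5/8+\varepsilon}\le np\ll n$. We know of no earlier super-logarithmic lower bound
for \lpa\ with random labels.

Potential functions for symmetric voting processes go back to Goles and
Olivos~\cite{GO} and to Poljak and S\r{u}ra~\cite{PS}. Poljak and Turz\'{\i}k~\cite{PT}
studied the resulting bounds on convergence time. The argument in
Section~\ref{sec:upper} belongs to this line of work, and we claim no novelty for it.

The closest lower bounds concern two opinions. Frischknecht, Keller and
Wattenhofer~\cite{FKW} obtained nearly quadratic convergence time for synchronous
majority dynamics from a chosen configuration. Papp and Wattenhofer~\cite{PW} obtained
$\Omega(n^2)$ steps for sequential majority and minority processes from a random
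two-coloring. As we do, they build a graph whose slow behavior survives a random start.
Both results necessarily use dense graphs, since with two opinions the time is $O(n+|E|)$.

Predicting majority automata from a chosen configuration is known to be
P-complete~\cite{Moore,GM}, and the circuit gadgets of Section~\ref{sec:hard} are of the
standard kind. What is new there is that the initial labels carry no information. The
sorting scheme of Section~\ref{sec:slow} is a form of insertion sort on a linear array,
an idea familiar from systolic algorithms~\cite{Leiserson}.

\section{Analysis of \lpa\ on General Graphs}\label{sec:upper}

\begin{theorem}\label{thm:upper}
On every graph and from all initial labels, the convergence time of \lpa\ is at most
$2n|E|+3n^2$. For maximum degree $\Delta$ it is therefore at most $(\Delta+3)n^2$.
\end{theorem}
\begin{proof}
Replace the labels by their ranks in $\{1,\ldots,n\}$. Then $\ell_{t+1}(v)$ is the unique
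maximizer of $f_{t,v}(\beta)=n\,\nu_t(v,\beta)+\beta$. Let
\[
 \Phi_t=\sum_v\bigl(n\,\nu_t(v,\ell_{t+1}(v))+\ell_t(v)+\ell_{t+1}(v)\bigr).
\]
Adjacency is symmetric, so $\sum_v\nu_{t-1}(v,\ell_t(v))=\sum_v\nu_t(v,\ell_{t-1}(v))$. Hence
\[
 \Phi_t-\Phi_{t-1}=\sum_v\bigl(f_{t,v}(\ell_{t+1}(v))-f_{t,v}(\ell_{t-1}(v))\bigr),
\]
which is at least 1 unless $\ell_{t+1}=\ell_{t-1}$. Finally,
$0\le\Phi_t\le n(2|E|+n)+2n^2$. \qed
\end{proof}

\section{Simulation of Voting Machines by \lpa}\label{sec:sim}

We first define a model that is easier to program than \lpa. It has edge weights, fixed
biases and a blank state, and nodes do not vote for themselves. We speak of \emph{nodes}
and \emph{steps} in this model, and of \emph{vertices} and \emph{rounds} in \lpa.

\subsection{Voting machines}

A \emph{voting machine} is a bipartite graph, with sides 0 and 1 and positive integer edge
weights, together with a finite set of \emph{symbols}. At any moment a node holds either a
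symbol or the blank state $\bot$. Every node has a \emph{resting state}.

One node $g_0$ on side 0 is the \emph{start node}. It rests at $\bot$, and its edges have total
weight at most 4. One symbol $\sigma$ is the \emph{start symbol}. Every other node $x$ has an
integer \emph{threshold} $\theta(x)\ge1$ and an integer \emph{bias} $c(x,\beta)\ge0$ for each
symbol $\beta$.

The \emph{score} of $\beta$ at $x$ is $c(x,\beta)$ plus the total weight of the edges from $x$ to
nodes holding $\beta$. Fix a linear order on the symbols. When $x$ is \emph{updated}, it takes
$\bot$ if no score exceeds $\theta(x)$. Otherwise it takes the symbol of highest score, with
ties going to the larger symbol. We require the following.
\begin{itemize}
\item[(M1)] At each node, the threshold, the total edge weight and the total bias are each
at most 400. Each symbol has positive bias at no more than 10 nodes, and each symbol other
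than $\sigma$ has positive bias somewhere.
\item[(M2)] If all nodes are at rest, an update leaves each node at rest without using the
tie-breaking rule.
\item[(M3)] If $x$ rests at a symbol, the bias of that symbol at $x$ exceeds $\theta(x)$. For
each symbol $\beta$ at which $x$ does not rest, the edges from $x$ to nodes resting at $\beta$
have total weight at most $\theta(x)$.
\end{itemize}

The \emph{run} of the machine starts with all nodes at rest. In step 0, the node $g_0$ takes
$\sigma$, which it keeps forever. In step $j\ge1$, all other nodes on side $j \bmod 2$ are updated.

\subsection{The graph of a machine}

We turn a machine $M$ into a graph $G(M)$ in four stages.

\paragraph{The starter.}
Add three nodes $z,z',p$ and two new symbols $\alpha,\omega$. Add the edges $zz'$, $zp$, $z'p$
and $pg_0$, with weights $2$, $2$, $3$ and $5$ respectively. The nodes $z,z'$ rest at $\alpha$, and
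$p$ rests at $\bot$. Give $z,z',p,g_0$ threshold 9 and the following nonzero biases:
\begin{gather*}
 c(z,\alpha)=c(z,\sigma)=c(z',\alpha)=10,\qquad c(z',\omega)=11,\\
 c(p,\sigma)=c(p,\omega)=8,\qquad c(g_0,\sigma)=5 .
\end{gather*}
These four nodes also satisfy (M2) and (M3). The triangle $zz'p$ will break the symmetry
between odd and even times.

\paragraph{Blocks.}
Replace each edge of weight $w$ by $5w$ parallel edges, and color the resulting multigraph
properly with a bounded number of edge colors. To do so, number the edges at each node,
and color an edge of $M$ by the pair consisting of its numbers on side 0 and on side 1. Give
each of the 60 starter edges its own color.

Fix a regular bipartite graph $K$ of girth 6 whose degree is at least the number of colors,
such as the incidence graph of a large projective plane. Its edges split into perfect
matchings, and we assign a different matching to each color. Let $q=|V(K)|$, an absolute
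constant.

The \emph{block} of a node $x$ is $B_x=\{x\}\times V(K)$. For each edge $xy$ of the multigraph, join
$(x,i)$ to $(y,i')$ whenever $ii'$ lies in the matching of its color. If $xy$ has weight $w$, every
vertex of $B_x$ then has exactly $5w$ neighbors in $B_y$. A cycle on the blocks projects to a
closed walk in $K$ whose consecutive edges are different. So the graph on the blocks has
girth at least 6.

\paragraph{Feeders.}
A \emph{$\beta$-feeder of depth $D$} is a complete $(q+5)$-ary tree of depth $D$. For each node
$x$, each $v\in B_x$ and each symbol $\beta$, join $v$ to the roots of new $\beta$-feeders as follows.
\begin{itemize}
\item If $x$ rests at $\beta$, use $5c(x,\beta)-1$ feeders of depth 1.
\item Otherwise, use $5c(x,\beta)$ feeders of depth 4.
\end{itemize}
Also create 15 \emph{shared} $\sigma$-feeders of depth 6, and join the root of each to all of $B_z$.
We call the vertices of blocks and feeders \emph{ordinary}.

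\paragraph{Reservoirs.}
A \emph{reservoir} is a clique on $2P+2$ vertices, of which $P$ are \emph{ports}. A port has exactly
one neighbor outside the clique, and the other vertices have none. To \emph{attach} a vertex
$j$ times to a reservoir is to make it the outside neighbor of $j$ ports. The number $P$ is
the total number of attachments.

Each symbol $\beta$ gets one reservoir, to which every leaf of every $\beta$-feeder is attached
$q+5$ times. Each ordinary vertex $v$ also gets a reservoir of its own, called its
\emph{anchor}, to which it is attached $A(v)$ times. Here
\[
 A(v)=5\theta(x)+2 \ \text{ for } v\in B_x,\qquad A(v)=q+3 \ \text{ for $v$ in a feeder}.
\]

This completes $G(M)$. By (M1), its maximum degree is bounded by an absolute constant, and
it has $O(1)$ vertices for each node of $M$. If $M$ is connected, then every block vertex has a
path to $B_z$. The shared feeders connect $B_z$, so $G(M)$ is connected too.

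\subsection{Analysis}

Run \lpa\ on $G(M)$ from arbitrary distinct labels. The \emph{label of a reservoir} is the
largest initial label in it. We identify each symbol with the label of its reservoir, which
also orders the symbols. The \emph{private labels} of an ordinary vertex are its own initial
label and the label of its anchor. A vertex is \emph{blank}, or holds $\bot$, if it holds one of
its private labels.

\begin{lemma}\label{lem:two}
From time 2 on, every vertex of a reservoir holds the label of that reservoir, and every
ordinary vertex is blank or holds a symbol. At time 2 all ordinary vertices are blank,
except that leaves of $\beta$-feeders may hold $\beta$.
\end{lemma}
\begin{proof}
Consider a reservoir with label $\mu$. At time 1 its $P+2$ non-ports hold $\mu$. They form a
strict majority of the closed neighborhood of each vertex of the reservoir, so the whole
reservoir holds $\mu$ from time 2 on. At time 1, the ports adjacent to an outside vertex $v$
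all hold $\max(\mu,\ell_0(v))$.

Now let $v$ be ordinary. In round 2, the ports of its anchor give $A(v)\ge7$ votes to one of
its private labels. We bound the votes for other labels.

A label that starts in a reservoir is held at time 1 by at most one ordinary vertex. So it
gets at most one vote at $v$, unless it is the label of a reservoir to which $v$ is attached.

A label that starts at an ordinary vertex $u\ne v$ gets votes only from ordinary vertices in
$N[u]\cap N[v]$. The blocks have girth at least 6, and the unshared feeders are pendant trees.
So there are at most two such vertices, with two exceptions caused by the shared roots. If
$v\in B_z\cup B_{z'}\cup B_p$, there are at most $17<47=A(v)$. If $v$ is a shared root, there are at
most $q+1<A(v)$. This proves the claim about time 2.

From then on, by induction, a private label of $u$ is held only by $u$ and its anchor. It gets
at most one vote at any other ordinary vertex, so no such vertex adopts it. \qed
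\end{proof}

Thus, from round 3 on, an ordinary vertex $v$ chooses between the symbols and the label of
its anchor, which gets $A(v)$ or $A(v)+1$ votes.

\begin{lemma}\label{lem:feeder}
The root of a $\beta$-feeder of depth $D$ is blank at times $2,\ldots,D+1$. It is blank or holds
$\beta$ at time $D+2$, and it holds $\beta$ from time $D+3$ on.
\end{lemma}
\begin{proof}
We prove this for every feeder vertex, with its height in place of $D$. The anchor gives such
a vertex $q+3$ or $q+4$ votes. Its parent, or its block neighbors if it is a root, cast at most
$q$ votes. So it never takes a symbol other than $\beta$, and a non-leaf stays blank while its
children are blank. A leaf gets $q+5$ votes for $\beta$ from round 3 on. A non-leaf gets $q+5$
votes for $\beta$ once all its children hold $\beta$. The claim follows by induction on the
height. \qed
\end{proof}

We say that a block holds a state if all its vertices do.

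\begin{lemma}\label{lem:start}
There is a time $t_0\in\{11,12\}$ at which the block of every node of $M$ other than $g_0$ is at
rest. The block of $g_0$ holds $\sigma$ at times $t_0,t_0+2,\ldots$ and is blank at times
$t_0+1,t_0+3,\ldots$
\end{lemma}
\begin{proof}
Through time 5, the roots of the feeders of depths 4 and 6 are blank. We claim that through
time 5 each $v\in B_x$ is blank or holds the resting state of $x$. Indeed, by induction and (M3),
any other symbol gets at most $5\theta(x)<A(v)$ votes. The roots of depth-1 feeders hold their
symbols from time 4 on. They give a resting symbol at least $5\theta(x)+4>A(v)+1$ votes, again
by (M3). So all blocks are at rest at time 5.

Suppose that a vertex and its block neighbors are at rest, and disregard the shared feeders.
Its resting symbol, if it has one, gets exactly five times its score, since its own vote
replaces the missing feeder. Every other symbol gets at most five times its score. By (M2),
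all blocks therefore stay at rest until the shared feeders change $B_z$.

The roots of all unshared feeders hold their symbols from time 7 on. The shared roots are
blank through time 7 and hold $\sigma$ from time 9 on. At a resting vertex of $B_z$, the symbol
$\alpha$ gets 60 votes. The symbol $\sigma$ gets 50, plus one for each of the 15 shared roots that
holds it. These numbers are the same throughout $B_z$. So all of $B_z$ takes $\sigma$ at a single
time $\tau\in\{9,10\}$. It keeps $\sigma$, because afterwards $\sigma$ has more votes than it had in
round $\tau$ and $\alpha$ has fewer.

From round $\tau+1$ on, $\omega$ gets at least 55 votes in $B_{z'}$ and every other label gets at most
50. So $B_{z'}$ holds $\omega$ from time $\tau+1$ on. In $B_p$ and $B_{g_0}$, the label of the anchor
gets 47 or 48 votes, and we have the following.
\begin{itemize}
\item In $B_{g_0}$, the symbol $\sigma$ gets at least 50 votes if $B_p$ holds $\sigma$, and at most
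$25+20+1=46$ otherwise. No other symbol gets more than 45. So $B_{g_0}$ takes $\sigma$ if $B_p$
holds $\sigma$, and takes $\bot$ otherwise.
\item In $B_p$, in round $\tau+1$, the symbol $\sigma$ wins with 50 votes. In later rounds $\omega$ gets
55 or 56 votes. In those rounds $\sigma$ gets at least 75 if $B_{g_0}$ holds $\sigma$, and at most 51
otherwise.
\end{itemize}
So from time $\tau+1$ on, the pair $(B_p,B_{g_0})$ alternates between $(\sigma,\bot)$ and
$(\omega,\sigma)$. The other blocks of $M$ see no change before time $\tau+2$. Take $t_0=\tau+2$. \qed
\end{proof}

\begin{theorem}\label{thm:sim}
Let $M$ be a voting machine, and run \lpa\ on $G(M)$ from any distinct labels. Consider the run
of $M$ with the resulting order on the symbols. There is $t_0\in\{11,12\}$ such that the following
holds at time $t_0+j$, for every $j\ge0$. The block of each node on side $j\bmod2$ holds the state
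of that node after step $j$, and the blocks on the other side are at rest.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:start} gives the case $j=0$, and it covers the node $g_0$ for all $j$. Assume the
statement for $j-1$, and consider round $t_0+j$ at a vertex $v\in B_x$, where $x\neq g_0$. The label
of its anchor gets $5\theta(x)+2$ or $5\theta(x)+3$ votes.

Suppose that $x$ is on side $j\bmod2$. The neighboring blocks hold their states after step $j-1$,
and $v$ itself is at rest. So every symbol gets exactly five times its score in step $j$. A symbol
beats the anchor exactly when its score exceeds $\theta(x)$, and ties between symbols are broken
as in $M$. Thus $v$ takes the same state as $x$.

Suppose that $x$ is on the other side. Then the neighboring blocks are at rest, so the number of
votes for each symbol is within 1 of five times its score at rest. If $x$ rests at a symbol, then
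by (M2) that symbol beats all other symbols and gets at least $5\theta(x)+4$ votes. If $x$ rests at
$\bot$, then no symbol gets more than $5\theta(x)+1$ votes. In both cases $v$ takes the resting
state. \qed
\end{proof}

The return to rest in every second round is essential. A vertex of a block that rests at $\bot$
does not vote for the symbol it held two rounds ago. A larger symbol can therefore replace
that symbol by winning a tie.

\section{Analysis of \lpa\ on Bounded-Degree Graphs}\label{sec:slow}

By Theorem~\ref{thm:sim}, it remains to find a machine with $O(m)$ nodes that runs for
$\Omega(m^2)$ steps under every order of its symbols.

\subsection{The sorting machine}

The machine $M_m$ consists of a wire, $m$ cells and the start node $g_0$. Cell $i$ stores a symbol
$b_i$, called its \emph{key}. When a larger key first arrives along the wire, the cell stops it and
sends $b_i$ ahead. It lets the larger key continue only after $b_i$ has reached a distant part of
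the wire. A token, passed from cell to cell, starts any cell that no larger key reaches.

The \emph{wire} is a path $x_1,\ldots,x_{22m+1}$, drawn from left to right, with $x_j$ on side
$j\bmod2$. Its edges have weight 8. Its nodes have threshold 7, have no biases, and rest at
$\bot$. For $1\le i\le m$, we call $x_{8i-5}$ the \emph{inlet}, $x_{8i+1}$ the \emph{valve} and
$x_{20m+2i}$ the \emph{outlet} of cell $i$.

Cell $i$ has four symbols $b_i,\rho_i,\pi_i,\sigma_i$ and the nine nodes listed in
Table~\ref{tab:cell}. There is one more symbol $\sigma_{m+1}$, and the start symbol is $\sigma_1$. The
node $s_i$ has threshold 1, and the other eight nodes have threshold 100.

\begin{table}[t]
\centering
\caption{Cell $i$. Subscripts equal to $i$ are omitted, and edge weights are in parentheses.
The last two edges of $g_i$ are absent when $i=m$.\label{tab:cell}}
\begin{tabular}{|c|c|c|l|l|}
\hline
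node & side & rests at & nonzero biases & neighbors\\ \hline
$s$ & 0 & $b$    & $b$: 2, \ $\sigma$: 5                    & inlet (6), $a$ (4)\\
$a$ & 1 & $b$    & $b$: 101, \ $\sigma$: 104                & $s$ (4), $h$ (3), $g_{i-1}$ (2)\\
$h$ & 0 & $\rho$ & $\rho$: 101, \ $\sigma$: 101             & $a$ (3), $u$ (2)\\
$u$ & 1 & $\rho$ & $\rho$: 103, \ $b$: 104, \ $\sigma$: 101 & $h$ (2), $e$ (18), $k$ (20)\\
$e$ & 0 & $\bot$ & $b$: 83                                  & $u$ (18), valve (17)\\
$r$ & 1 & $\pi$  & $\pi$: 101, \ $b$: 104, \ $\sigma$: 103  & outlet (2), $k$ (4)\\
$k$ & 0 & $\pi$  & $\pi$: 101, \ $\sigma$: 102              & $r$ (4), $u$ (20), $y$ (2)\\
$y$ & 1 & $\rho$ & $\rho$: 101, \ $\sigma$: 102             & $k$ (2), $g_{i-1}$ (2), $g$ (4)\\
$g$ & 0 & $\rho$ & $\rho$: 101, \ $\sigma_{i+1}$: 102       & $y$ (4), $a_{i+1}$ (2), $y_{i+1}$ (2)\\ \hline
\end{tabular}
\end{table}

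The machine is connected and has $31m+2$ nodes. Conditions (M1) and (M3) can be read from the
table. For (M2), suppose that all nodes are at rest. The resting symbol then beats its best
competitor by 6 to 5 at $s$, by 103 to 101 at $h$, by 105 to 104 at $a,u,r$, and by 105 to 102 at
$k,y,g$. No score exceeds the threshold at $e$ or on the wire.

\subsection{Analysis}

Fix any order on the symbols, and regard $\bot$ as smaller than all of them.

A node of threshold 100 has total edge weight at most 40, so it can hold only symbols for which
it has a bias. In particular, $e_i$ holds only $b_i$ or $\bot$. Each wire node has at most one
neighbor off the wire, and only the edges to the nodes $e_i$ have weight above the wire's
threshold. Hence the only symbols that ever appear on the wire are keys. The key $b_i$ can enter
the wire only from $e_i$, and it moves along the wire by at most one node per step.

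Cell $i$ \emph{fires} when $a_i$ first takes $\sigma_i$, and before that it is \emph{waiting}. Its key is
\emph{delivered} when its outlet first takes $b_i$. Four steps later the cell is \emph{finished}.

\begin{lemma}\label{lem:cell}
The nodes of cell $i$ change state only as follows.
\begin{itemize}
\item[(a)] If the cell is waiting and its inlet takes a key larger than $b_i$ in step $j$, then $s$
takes that key in step $j+1$ and the cell fires in step $j+2$. If the cell is waiting and $g_{i-1}$
takes $\sigma_i$, then the cell fires in the next step.
\item[(b)] If the cell fires in step $j$, then $s$ and $h$ take $\sigma_i$ in step $j+1$, $u$ takes $b_i$ in
step $j+2$, and $e$ takes $b_i$ in step $j+3$.
\item[(c)] If $b_i$ is delivered in step $j$, then $r$ takes $b_i$ in step $j+1$ and $k$ takes $\sigma_i$ in
step $j+2$. Then $r$ and $u$ take $\sigma_i$ in step $j+3$, and $e$ takes $\bot$ in step $j+4$.
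\item[(d)] Once $k$ and $g_{i-1}$ both hold $\sigma_i$, the node $y$ takes $\sigma_i$ at its next update.
One step later, $g_i$ takes $\sigma_{i+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We compare scores, omitting the subscript $i$.

(a) While $a$ holds $b$, both $b$ and the key at the inlet score 6 at $s$. So $s$ leaves $b$ exactly
when that key is larger. At $a$, the symbol $b$ leads $\sigma$ by 105 to 104. If $s$ leaves $b$, the
score of $b$ drops to 101. If $g_{i-1}$ takes $\sigma$, the score of $\sigma$ rises to 106.

(b) Once $a$ holds $\sigma$, this symbol wins at $s$ by 9 to at most 8. It wins at $h$ by at least 104
to at most 103. From then on $s$, $a$ and $h$ keep one another at $\sigma$. At $u$, the key $b$ now
scores at least 104, against 103 for each of $\rho$ and $\sigma$, as long as $k$ is at rest. Then $b$
scores at least 101 at $e$.

(c) The node $r$ stays at rest until the outlet holds $b$, which can only happen after (b). Then $b$
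wins at $r$ by 106 to 105, and next $\sigma$ wins at $k$ by 102 to 101. After that, $\sigma$ wins at $r$
by 107 to at most 106, and at $u$ by 123 to at most 122. From then on $r$, $k$ and $u$ keep one
another at $\sigma$. The score of $b$ at $e$ is then at most 100.

(d) At $y$, the symbol $\rho$ scores 105. The symbol $\sigma$ scores 106 if both $k$ and $g_{i-1}$ hold
it, and at most 104 otherwise. In particular, $y_{i+1}$ cannot change before $g_i$ does. So while
$y$ is at rest, $\rho$ wins at $g_i$ by 105 to at most 104. Once $y$ changes, $\sigma_{i+1}$ wins there
by at least 102 to 101. Neither change is reversed. \qed
\end{proof}

While $e_i$ holds $b_i$, valve $i$ takes $b_i$ at every update, because $17>8+8$. We then call the
valve \emph{closed}. It \emph{closes}, that is, first takes $b_i$, four steps after the cell fires.

Any other wire node takes the larger of the states of its wire neighbors, unless its cell
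neighbor holds the smaller one. By Lemma~\ref{lem:cell}, a node $s_i$ or $r_i$ holds a key that is
present on the wire during at most one update of its wire neighbor. That update comes two
steps after the wire neighbor first took the key. In each such case below, the wire node on
the left still holds the same key, so the cell neighbor has no effect. Consequently, on a
stretch where the wire is non-increasing from left to right, each node other than a closed
valve copies its left neighbor.

We say that the wire is \emph{clear beyond cell $i$} if both of the following hold.
\begin{itemize}
\item To the right of valve $i$, the wire is non-increasing and holds only $\bot$ and keys of
finished cells.
\item Every cell $l>i$ is finished or waiting. The key of each such waiting cell is larger than
everything to the right of valve $i$.
\end{itemize}

\begin{lemma}\label{lem:serve}
Suppose that when valve $i$ closes, the wire is clear beyond cell $i$ and $b_i$ is larger than
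everything to the right of the valve. Then cell $i$ eventually finishes, and the following hold.
\begin{itemize}
\item[(i)] Every cell $l>i$ that fires in the meantime has $b_l<b_i$.
\item[(ii)] When cell $i$ finishes, the wire is clear beyond cell $i$, and the right neighbor of
valve $i$ holds $b_i$.
\item[(iii)] At each delivery in the meantime, including that of $b_i$, no undelivered key lies to
the right of $x_{8m+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use downward induction on $i$. Until cell $i$ finishes, its valve is closed, so the wire to its
left has no effect on the wire to its right. By Lemma~\ref{lem:cell}(d), the nodes $g_i,\ldots,g_m$
stay at rest until then. So later cells can be fired only through their inlets.

We follow $b_i$ as it moves to the right. Consider a step in which the valve of some cell $f\ge i$
takes $b_i$ and the following hold.
\begin{itemize}
\item The wire holds $b_i$ from valve $i$ to valve $f$.
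\item Each cell $l$ with $i<l\le f$ is finished, or is waiting and has $b_l>b_i$.
\item The wire is clear beyond cell $f$, and everything to the right of valve $f$ is smaller than
$b_i$.
\end{itemize}
The step in which valve $i$ closes is such a step, with $f=i$. From such a step, $b_i$ advances by
one node per step. By Lemma~\ref{lem:cell}(a), it passes finished cells and waiting cells with
larger keys without changing them. The older keys ahead of it fire no cell. There are two cases.

Suppose that some waiting cell $l>f$ has $b_l<b_i$, and take the first one. Say $b_i$ reaches its
inlet in step $j$. The cell fires in step $j+2$, and its valve closes in step $j+6$. The valve is six
nodes to the right of the inlet, so $b_i$ stops at the left neighbor of the valve. To the right of
valve $l$ there are only states that were already to the right of valve $f$. They are non-increasing
and smaller than the keys of all waiting cells after $f$, including $b_l$. So the induction hypothesis
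applies to cell $l$.

Until cell $l$ finishes, the nodes between valves $i$ and $l$ keep $b_i$, since $b_i>b_l$. In the step
after it finishes, valve $l$ takes $b_i$. By (ii) for cell $l$, the wire is clear beyond $l$ and holds
nothing larger than $b_l$ there. The three conditions above now hold with $l$ in place of $f$.

Suppose instead that there is no such cell. This case is eventually reached, because $f$
increases. Then $b_i$ runs on to outlet $i$ and is delivered. At that step, and four steps later,
the wire to the right of valve $i$ consists of a stretch of $b_i$ followed by smaller states in
non-increasing order. Each of those is $\bot$ or the key of a finished cell. Every waiting cell after
$i$ has a key larger than $b_i$. This proves (ii), and it proves (iii) for the delivery of $b_i$.

Statement (i) and the rest of (iii) follow from the induction hypothesis for the cells $l$ met on
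the way. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Under every order of the symbols, all $m$ keys are delivered. The last delivery happens in step
$12m^2$ or later.
\end{lemma}
\begin{proof}
Call cell $i$ a \emph{leader} if three conditions hold when its valve closes: the hypothesis of
Lemma~\ref{lem:serve} holds, all earlier cells are finished, and $b_i$ is the largest key of any cell
that has fired. Cell 1 fires in step 1, when the wire is blank, so it is a leader.

Let cell $i$ be a leader, and consider the step in which it finishes. By Lemma~\ref{lem:serve},
every cell is then finished or waiting. Finished cells have keys at most $b_i$, and waiting cells
have larger keys. Valve $i$ keeps $b_i$, because its right neighbor holds $b_i$ and nothing larger is
on the wire. So the wire to its right stays non-increasing, and no inlet fires a cell.

If some cell is still waiting, let $i'$ be the first one. All earlier cells are finished, so by
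Lemma~\ref{lem:cell}(d) the node $g_{i'-1}$ takes $\sigma_{i'}$. Cell $i'$ therefore fires, and it is a
leader. By induction, all keys are delivered.

At step 0, and by Lemma~\ref{lem:serve}(iii) at every delivery, no undelivered key lies to the
right of $x_{8m+1}$. Keys enter the wire only at valves and move by at most one node per step. All
outlets lie to the right of $x_{20m+1}$. So each of the $m$ deliveries takes at least $12m$ further
steps. \qed
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $\Delta$ and $c>0$ such that the following holds for all sufficiently
large $n$. There is a connected graph with $n$ vertices and maximum degree at most $\Delta$ on
which, for every assignment of distinct initial labels, the convergence time $T$ of \lpa\ satisfies
\[
 cn^2\le T\le(\Delta+3)n^2 .
\]
\end{theorem}
\begin{proof}
The graph $G(M_m)$ is connected, has bounded degree, and has at most $Cm$ vertices for an
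absolute constant $C$. Let $m=\lfloor (n-3)/C\rfloor$. To get exactly $n$ vertices, give one anchor
an extra port (and an extra non-port), and hang a path of the required length from that port. The
path touches no ordinary vertex, and a reservoir keeps its label whatever its outside neighbors
hold. So the analysis of Section~\ref{sec:sim} is unchanged.

Fix distinct initial labels. By Lemma~\ref{lem:time}, in some step $j\ge12m^2$ an outlet takes a key
that it has never held before. By Theorem~\ref{thm:sim}, $\ell_{t_0+j}\ne\ell_{t_0+j-2}$. Hence
$T\ge12m^2\geq cn^2$ for a suitable $c>0$. The upper bound is Theorem~\ref{thm:upper}. \qed
\end{proof}

On these graphs a direct implementation of \lpa\ does $\Theta(n^3)$ work, although there are only
$O(n)$ edges. The activity is also widespread. Every key passes through the middle of the wire,
so a constant fraction of the vertices each hold $\Omega(n)$ different labels during the execution.

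It is remarked in~\cite{KPS} that the logarithmic bound for paths extends to graphs with bounded
degree and polynomially many paths of logarithmic length. Our graphs have both properties, so
that remark needs a further hypothesis.

\section{Hardness of Predicting the Communities}\label{sec:hard}

Theorem~\ref{thm:main} leaves open whether some other parallel algorithm could find the output of
\lpa\ quickly. Consider the following problem, which we call \textsc{Same-Community}. The input is
a graph, distinct initial labels and two vertices. The question is whether the two vertices hold
the same label at some time in the final cycle of \lpa.

\begin{theorem}\label{thm:hard}
For some constant $\Delta$, \textsc{Same-Community} is P-complete on graphs of maximum degree at
most $\Delta$. On the instances produced by the reduction, the answer is the same for all
assignments of distinct labels.
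\end{theorem}
\begin{proof}
The problem is in P by Theorem~\ref{thm:upper}. Evaluating a Boolean circuit of AND and OR gates
of fan-in 2, with constant inputs, is P-complete under logarithmic-space
reductions~\cite{Goldschlager}. By copying values through one-input OR gates, we may assume that
all fan-outs are at most 2 and that the constant 1 occurs once. We treat the constant 0 as an OR
gate with no inputs.

We build a voting machine with the single symbol $\sigma$, no biases, and all nodes resting at
$\bot$. For each gate $f$, create a node $f$ on side 1 and a node $f'$ on side 0, joined by an edge of
weight 5. The node $f'$ has threshold 4. The node $f$ has threshold 1 for an OR gate and 3 for an
AND gate. For each input of $f$ that comes from a gate $d$, add weight 2 to the edge $d'f$. The start
node plays the role of $d'$ for the constant 1. Conditions (M1)--(M3) hold.

The gates that use the output of $f$ contribute at most 4 to the score at $f'$. So $f'$ simply copies
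$f$, and $f$ can first take $\sigma$ only through its inputs. By induction on the steps, only true
gates ever hold $\sigma$. By induction on depth, every true gate eventually holds $\sigma$ forever.

In the graph of this machine, choose one vertex in the reservoir of $\sigma$ and one in the block of
the output gate. By Theorem~\ref{thm:sim}, they share a label in the final cycle exactly when the
circuit outputs 1. The graph is obtained from the circuit by local replacements of constant size,
so it can be computed in logarithmic space. \qed
\end{proof}

\section{Future Work}

Our construction needs a large degree bound, while paths converge in $O(\log n)$ rounds. What is
the smallest maximum degree that allows polynomial convergence time from random labels? It would
also be useful to know whether planarity restores polylogarithmic convergence.

Without a degree bound, the worst-case convergence time lies between $\Omega(n^2)$ and $O(n^3)$.
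We do not know whether the bound $O(n|E|)$ of Theorem~\ref{thm:upper} is attained by dense graphs.
Finally, our results concern worst-case graphs, and they do not address the density at which
\lpa\ starts to reach consensus on $G(n,p)$.

\end{document}
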